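# On the Smallest Self-Comparison Score of Steele's Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steele's statistic $T_{n,k}$ counts the pairs of equal subsequences of length $k$ in two words of length $n$. We ask whether a word compared with itself can score asymptotically as low as two independent uniform words do on average. Over any fixed alphabet of at least two letters, this is possible if and only if $k=o(n^{8/11})$. For $n^{2/3}\le k\le n$, we find up to constant factors the logarithm of the smallest ratio of the two scores, and the smallest entropy deficit of a random $k$-letter subsequence of a fixed word.

## 1 Introduction

A measure of similarity should rate two copies of one word above two unrelated words. The length of the longest common subsequence does so by a wide margin. It equals $n$ for identical words of length $n$, while Chvátal and Sankoff (1975) showed that its mean for independent uniform words is asymptotic to a smaller multiple of $n$.

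Steele (1982) proposed counting common subsequences instead. For words $x,y$ of length $n$ over an alphabet of size $a\ge2$, let
$$T_{n,k}(x,y)=\sum_{i_1<\dots<i_k}\ \sum_{j_1<\dots<j_k}\mathbf 1(x_{i_1}=y_{j_1},\dots,x_{i_k}=y_{j_k}),\qquad T_n=\sum_{k=1}^nT_{n,k}.$$
Işlak and Özdemir (2020) studied these statistics for independent uniform words, where $T_{n,k}$ has mean $\mu_{n,k}=\binom nk^2a^{-k}$. They singled out growing $k$ as the harder regime.

Our question is how large $k$ must be before $T_{n,k}$ notices that every word resembles itself. Let $P_{x,k}$ be the law of the subsequence of $x$ at $k$ uniformly chosen distinct positions, and let $H$ denote entropy. Put
$$R_k(x)=\frac{T_{n,k}(x,x)}{\mu_{n,k}}=a^k\sum_wP_{x,k}(w)^2,\qquad D_k(x)=k\log a-H(P_{x,k}).$$
Then $R_k-1$ and $D_k$ are the $\chi^2$-divergence and the relative entropy of $P_{x,k}$ from the uniform law $U_k$. Jensen's inequality gives $0\le D_k\le\log R_k$. So we are also asking how evenly the subsequences of a single word can be distributed.

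We prove that, for fixed $a$ and large $n$, both $\min_x\log R_k(x)$ and $\min_xD_k(x)$ have the following order.

| Range of $k$ | Order of the minimum |
|---|---|
| $n^{2/3}\le k\le n^{8/11}$ | $k^{11/4}/n^2$ |
| $n^{8/11}\le k\le n$ | $k^{11/3}/n^{8/3}$ |

Deleting a random letter maps $P_{x,k}$ to $P_{x,k-1}$ and $U_k$ to $U_{k-1}$. By data processing, $R_k(x)$ and $D_k(x)$ are therefore nondecreasing in $k$. Hence, for every sequence $k=k_n\in\{1,\dots,n\}$,
$$\min_xT_{n,k}(x,x)\sim\mu_{n,k}\quad\text{if and only if}\quad k=o(n^{8/11}).$$

The closest earlier results concern random words. Janson and Szpankowski (2021) studied the number of occurrences of one long subsequence, and Jeong and Pernice (2026) treated $k$ proportional to $n$. The estimates of Alencar, Moreira and Silva (2026) show that, for a uniformly random binary word, $P_{x,k}$ stops being close to uniform when $k$ is of order $n^{2/3}$. The cyclic word, which has the most distinct subsequences (Hirschberg and Régnier, 2000), also fails by that scale; see Remark 2.1. The optimal words thus beat both natural candidates by a power of $n$.

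Among extremal questions, Fang (2024) considered minimizing the count of the most frequent subsequence, and Singhvi et al. (2022) studied extremal entropies for a small number of deletions. Beniamini, Lavee and Linial (2023) asked how evenly patterns of a fixed length can occur in a permutation, and found an obstruction in a quadratic identity between pattern counts. Our obstruction is also quadratic, and is related in spirit to the bounds of Price and Hofstetter (1965) and Welch (1974) in signal design. We know of no earlier determination of the threshold for the best word.

Throughout, the alphabet is $\mathbb Z_a$ with $a\ge2$ fixed, and
$$\omega=e^{2\pi\mathrm i/a},\qquad\tau=k^{11}/n^8.$$
Positive constants $c,C$ depend only on $a$ and may change between lines. We assume that $n$ is large in terms of $a$. The *$p$-trace* of a word keeps each letter independently with probability $p$, and $q=1-p$.

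Section 2 proves the lower bound, and Section 3 constructs words that attain it. Section 4 treats total variation distance, where the threshold is located up to a factor $(\log n)^{3/11}$. Section 5 gives consequences for $T_n$ and for the deletion channel.

## 2 Lower bound for $T_{n,k}(x,x)$

**Theorem 2.1.** *If $n^{2/3}\le k\le n$, then every $x\in\mathbb Z_a^n$ satisfies*
$$\log R_k(x)\ge D_k(x)\ge c(\tau^{1/4}+\tau^{1/3}).$$

*Proof.* Extend $x$ arbitrarily to a word indexed by $\mathbb Z$, and put $\xi_i=\omega^{x_i}$. Let $J_0<J_1<\cdots$ be random integers whose increments are independent of each other and of $J_0$, with $\mathbb P(J_{s+1}-J_s=u)=pq^{u-1}$ for $u\ge1$. Define
$$W_s=x_{J_s},\qquad\gamma(s,s')=\mathbb E\big[\xi_{J_s}\overline{\xi_{J_{s'}}}\big].$$

We call an integer random variable *log-concave* if its mass function is log-concave and its support is an interval. This property is preserved by independent sums and by conditioning on an interval. Call $(p,K,J_0)$ *admissible* if

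- $0<p\le1/2$;
- $K\ge\max(K_0,1/p)$ is an integer, where $K_0$ is a large absolute constant;
- $J_0$ is log-concave with variance at most $K/p^2$.

Lemma 2.1 below shows that, for admissible triples,
$$\|\gamma\|^2:=\sum_{1\le s<s'\le2K}|\gamma(s,s')|^2\ge cp^2K^{3/4}.\tag{1}$$

We first turn (1) into an entropy bound. On $\mathbb Z_a^{2K}$ define
$$g(y)=\|\gamma\|^{-1}\operatorname{Re}\sum_{s<s'}\overline{\gamma(s,s')}\,\omega^{y_s-y_{s'}}.$$
Then $\mathbb Eg(W_1,\dots,W_{2K})=\|\gamma\|$. Under the uniform law, $g$ has degree two, mean zero and $\|g\|_2\le1$. Hypercontractivity (O'Donnell, 2014, Theorem 10.21) gives $\|g\|_r\le a(r-1)\|g\|_2$ for $r\ge2$. Expanding the exponential, we get $\log\mathbb E_Ue^{tg}\le Ct^2$ for $0\le t\le c$.

Relative entropy from the uniform law is at least $t\|\gamma\|-\log\mathbb E_Ue^{tg}$. Optimizing over $t$ yields
$$2K\log a-H(W_1,\dots,W_{2K})\ge c\min\big(p^2K^{3/4},\,pK^{3/8}\big).\tag{2}$$

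Now take $p=k/(2n)$, $m=\lfloor k/4\rfloor$ and $J_0=0$. The number $N$ of the $J_s$ in $\{1,\dots,n\}$ is binomial with mean $k/2$. Given $N=j\in[m,k]$, the word $W_1\cdots W_j$ has law $P_{x,j}$. Its first $m$ letters then have relative entropy at most $D_j(x)\le D_k(x)$. Since $\mathbb P(N\notin[m,k])\le2e^{-ck}$, convexity of relative entropy gives
$$D_k(x)\ge m\log a-H(W_1,\dots,W_m)-Ce^{-ck}.\tag{3}$$
The last term is negligible because $\tau\ge n^{-2/3}$.

Applying (2) with $K=\lfloor m/2\rfloor$ gives $D_k(x)\ge c\min(\tau^{1/4},\tau^{1/8})$. This proves the theorem when $\tau$ is at most any given constant.

For large $\tau$, let $K=\lceil\Lambda p^{-8/3}\rceil$, where $\Lambda\ge K_0$ is a constant to be chosen. Put $\ell=\lfloor m/(2K)\rfloor$, and for $0\le b<\ell$ define
$$W^{(b)}=(W_{2bK+1},\dots,W_{2(b+1)K}),\qquad V_b=\big\lfloor pJ_{2bK}/\sqrt K\big\rfloor.$$
Given $V_b$, the variable $J_{2bK}$ is log-concave on an interval of length at most $\sqrt K/p$, and it is independent of the later increments. So (2) applies conditionally. For large enough $\Lambda$ it gives
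$$H(W^{(b)}\mid V_b)\le2K\log a-4.$$

Also, $V_0=0$, and each $V_{b+1}-V_b$ has standard deviation at most $\sqrt2+1$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$, so each such difference has entropy less than $3$. Therefore
$$H(W_1,\dots,W_m)\le H(V_0,\dots,V_{\ell-1})+\sum_bH(W^{(b)}\mid V_b)+(m-2K\ell)\log a\le m\log a-\ell.$$
For large $\tau$ we have $\ell\ge ckp^{8/3}\ge c\tau^{1/3}$, and (3) completes the proof. ∎

It remains to prove (1). If the correlations $\gamma$ were too small, three moving averages of $\xi$ would have nearly the covariance matrix that they have for white noise. We show that they vary too slowly for this to happen.

**Lemma 2.1.** *Inequality (1) holds for every word and every admissible triple.*

*Proof.* Let $w=B\sqrt K$ and $M=w/p$, where $B\ge1$ is an absolute constant chosen below. We choose $K_0$ after $B$. Fix $0\le s<K$ and $\eta\in\mathbb R$. For $j=1,2,3$, set
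$$\rho_j=1-\frac jM,\qquad\varphi_j(t)=\sum_{u\ge1}\xi_{t+u}e^{\mathrm i\eta(t+u)}\rho_j^{u-1}.$$
These functions satisfy
$$\varphi_j(t)-\varphi_j(t-1)=\frac jM\varphi_j(t)-\xi_te^{\mathrm i\eta t}.\tag{4}$$
Because $|\xi_i|=1$, their Gram matrix at $J_s$ is
$$\Gamma_{jl}:=\mathbb E\big[\varphi_j(J_s)\overline{\varphi_l(J_s)}\big]=\frac M{j+l-jl/M}+A_{jl}+\overline{A_{lj}},$$
where
$$A_{jl}=\mathbb E\sum_{u,v\ge1}\xi_{J_s+u}\overline{\xi_{J_s+u+v}}\,(\rho_j\rho_l)^{u-1}(\rho_le^{-\mathrm i\eta})^v.$$

The matrix $(1/(j+l))_{j,l\le3}$ is positive definite and has trace less than one. Let $2\kappa$ be its least eigenvalue. We claim that
$$\max_{j,l}|A_{jl}|\ge\kappa M/12.\tag{5}$$

Suppose not. For large $K_0$, the eigenvalues of $\Gamma$ then lie in $[\kappa M,2M]$. Choose a unit vector $(v_1,v_2,v_3)\in\mathbb C^3$ satisfying the two linear equations
$$\sum_jv_j=0,\qquad\sum_jv_j\mathbb E\varphi_j(J_s)=0,$$
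and put $f=\sum_jv_j\varphi_j$. Then $f(J_s)$ has mean zero, and (4) gives $f(t)-f(t-1)=M^{-1}\sum_jjv_j\varphi_j(t)$.

The variable $J_s$ is log-concave with variance at most $2K/p^2$. Lemma 2.2 below therefore gives
$$\kappa M\le\mathbb E|f(J_s)|^2\le\frac{400K}{p^2}\cdot\frac{18M}{M^2}=\frac{7200M}{B^2}.$$
Choosing $B^2>7200/\kappa$ gives a contradiction, which proves (5).

Next we relate $A_{jl}$ to $\gamma$. We use the identity
$$\sum_{b\ge1}z^{b-1}\mathbb P(J_{s+b}-J_s=u)=p(q+pz)^{u-1},$$
familiar from trace reconstruction (De, O'Donnell and Servedio, 2017; Nazarov and Peres, 2017). For $|z|,|\zeta|<1$, it gives
$$\begin{aligned}F(z,\zeta)&:=\sum_{b,d\ge1}\gamma(s+b,s+b+d)z^{b-1}\zeta^{d-1}\\&=p^2\,\mathbb E\sum_{u,v\ge1}\xi_{J_s+u}\overline{\xi_{J_s+u+v}}\,(q+pz)^{u-1}(q+p\zeta)^{v-1}.\end{aligned}$$

Put
$$\lambda=1-\frac1w,\qquad z_{jl}=\frac{\rho_j\rho_l-q}p,\qquad\zeta_l(\eta)=\frac{\rho_le^{-\mathrm i\eta}-q}p.$$
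Then $0\le z_{jl}\le\lambda$. For $|\eta|\le p/(2\sqrt w)$ we also have
$$|\zeta_l(\eta)|^2\le(1-l/w)^2+\eta^2/p^2<\lambda.$$
Since $|F(z_{jl},\zeta_l(\eta))|\ge p^2|A_{jl}|$, inequality (5) shows that all such $\eta$ satisfy
$$\sum_{j,l}|F(z_{jl},\zeta_l(\eta))|^2\ge cp^2w^2.\tag{6}$$

A theorem of Gabriel (1928) states that, if $f$ is analytic on a closed disc, the arc-length integral of $|f|^2$ over a convex curve inside the disc is at most twice its integral over the boundary circle. Each $\zeta_l$ traces a circular arc at speed $\rho_l/p\ge1/(2p)$. We close this arc by its chord and apply the theorem in the disc of radius $\sqrt\lambda$. Integrating (6) against $d\eta/p$ gives
$$\begin{aligned}cp^2w^{3/2}&\le\sum_{j,l}\sum_{d\ge1}\lambda^{d-1}\Big|\sum_{b\ge1}\gamma(s+b,s+b+d)z_{jl}^{b-1}\Big|^2\\&\le9w\sum_{b,d\ge1}\lambda^{b+d-2}|\gamma(s+b,s+b+d)|^2,\end{aligned}$$
where the second step is Cauchy–Schwarz.

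The terms with $b+d>K$ contribute at most $4w^2e^{-(K-1)/(2w)}\le K^{-2}\le p^2$ to the last sum. For large $K_0$ we may discard them, so
$$\sum_{b+d\le K}\lambda^{b-1}|\gamma(s+b,s+b+d)|^2\ge cp^2\sqrt w.$$
Finally, sum over $0\le s<K$. Each pair of indices receives total weight at most $w$. Hence $\|\gamma\|^2\ge cp^2K/\sqrt w$, which is (1). ∎

The Poincaré inequality used above is of a standard type, and we include its proof.

**Lemma 2.2.** *Let $J$ be log-concave with variance at most $\sigma^2$, where $\sigma\ge1$. For bounded $f:\mathbb Z\to\mathbb C$,*
$$\mathbb E|f(J)-\mathbb Ef(J)|^2\le200\sigma^2\,\mathbb E|f(J)-f(J-1)|^2.$$

*Proof.* Let $r$ be the mass function and $t_0$ a mode. Chebyshev's inequality gives $r(t_0)\ge1/(7\sigma)$. By log-concavity, $\mathbb P(J\ge t)/r(t)$ is nonincreasing on the support. Thus $\mathbb P(J\ge t)\le7\sigma r(t)$ for $t\ge t_0$.

Put $\Delta(u)=|f(u)-f(u-1)|$ and $g(t)=\sum_{t_0<u\le t}\Delta(u)$. Then
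$$\sum_{t>t_0}r(t)g(t)^2=\sum_{u>t_0}\mathbb P(J\ge u)\big(g(u)^2-g(u-1)^2\big)\le14\sigma\sum_{u>t_0}r(u)g(u)\Delta(u).$$
The left side is finite, so by Cauchy–Schwarz it is at most $196\sigma^2\sum_{u>t_0}r(u)\Delta(u)^2$. The same argument applies to the left of $t_0$, where $r(u-1)\le r(u)$. Adding the two estimates bounds $\mathbb E|f(J)-f(t_0)|^2$, and hence the variance. ∎

**Remark 2.1.** For the cyclic word $x_i=i\bmod a$, the differences $W_{s+1}-W_s$ are independent geometric variables reduced modulo $a$. Each has total variation distance at least $cp$ from uniform. Pinsker's inequality and (3) give $D_k(x)\ge ck^3/n^2$ for $k\ge n^{2/3}$.

## 3 Upper bound for $\min_xT_{n,k}(x,x)$

Let $L$ be a multiple of $a$. A *balanced block* is a uniformly random word of length $L$ containing each letter exactly $L/a$ times. Let $X$ consist of the first $n$ letters of a concatenation of independent balanced blocks.

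Informally, balancing creates negative correlations that add about $k^2/(nL)$ to $R_k(X)$. The remaining fluctuations of pairs of letters add about $k^{7/2}L/n^3$. At $L=nk^{-3/4}$, both terms equal $\tau^{1/4}$.

**Theorem 3.1.** *If $n^{2/3}\le k\le n$, then some $x\in\mathbb Z_a^n$ satisfies*
$$\log R_k(x)\le C(\tau^{1/4}+\tau^{1/3}).$$

*Proof.* In this section $p=k/n$. Put
$$b_j=\binom njp^jq^{n-j},\qquad\phi(\theta)=q+pe^{\mathrm i\theta}.$$
Integrals in each angle are taken against the uniform probability measure on $[-\pi,\pi]$.

For $1\le i_1<\dots<i_m\le n$, let $i_0=0$ and $i_{m+1}=n+1$. The *gaps* are $t_l=i_{l+1}-i_l-1$ for $0\le l\le m$. For $\nu\in(\mathbb Z_a\setminus\{0\})^m$, define
$$G_\nu(\theta_0,\dots,\theta_m)=p^m\sum_{i_1<\dots<i_m}\prod_{l=1}^m\omega^{\nu_lX_{i_l}}\prod_{l=0}^m\phi(\theta_l)^{t_l},\qquad Z_m=\sum_\nu\int|G_\nu|^2.$$

Let $j=m+g_0+\dots+g_m$. The coefficient of $e^{\mathrm i\sum g_l\theta_l}$ in $G_\nu$ is $b_j$ times the Fourier coefficient of $P_{X,j}$ at the frequency $0^{g_0}\nu_10^{g_1}\cdots\nu_m0^{g_m}\in\mathbb Z_a^j$. Every nonzero frequency has exactly one such form. Parseval's identity, on the torus and on $\mathbb Z_a^j$, gives
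$$\sum_{m\ge1}Z_m=\sum_{j=1}^nb_j^2\,(R_j(X)-1).$$

The binomial law $(b_j)$ has mean and median $k$. By Chebyshev's inequality it gives mass at least $1/4$ to $[k,k+2\sqrt k]$, so $\sum_{j\ge k}b_j^2\ge c/\sqrt k$. Since $R_j\ge1$ is nondecreasing in $j$,
$$R_k(X)-1\le C\sqrt k\sum_{m\ge1}Z_m.\tag{7}$$

Let $C_1\ge2$ be the constant in Lemma 3.1 below. If $p>1/(2C_1)$, the trivial bound $R_k\le a^k$ suffices, because $\tau^{1/3}=kp^{8/3}$. Otherwise apply that lemma with
$$K=\min\big(k,(2C_1p)^{-8/3}\big).$$
Then $C_1pK^{3/8}\le1/2$, so (7) yields
$$\mathbb ER_k(X)\le1+Ce^{k/K}\big(pK^{1/4}+p^2K^{3/4}\big).$$
If $K=k$, the right side is at most $1+C\tau^{1/4}$, since $p\sqrt k\ge1$. If $K<k$, its logarithm is at most $Ck/K\le C\tau^{1/3}$. Some realization of $X$ does at least as well as the mean. ∎

**Lemma 3.1.** *Let $p=k/n\le1/4$ and $1\le K\le k$. Let $L$ be the least multiple of $a$ with $L\ge K^{1/4}/p$. There is $C_1=C_1(a)$ such that*
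$$\mathbb EZ_m\le\frac{e^{k/K}}{\sqrt k}\big(C_1pK^{3/8}\big)^m\quad(m\ge1),\qquad\mathbb EZ_1\le\frac{e^{k/K}}{\sqrt k}\,C_1pK^{1/4}.$$

*Proof.* We use Lemmas 3.2 and 3.3, which follow this proof. Factors $C^m$ are harmless, so we may fix $\nu$. Write $\phi_l=\phi(\theta_l)$.

*Step 1: clusters.* Group $i_1,\dots,i_m$ into *clusters* according to the block containing them. For each cluster, write the product of its factors $\omega^{\nu_lX_{i_l}}$ as its mean plus a centered variable, and expand.

A *pattern* lists the successive cluster sizes and specifies which clusters are *averaged* and which are *centered*. A cluster of size one, or *singleton*, has mean zero and is always centered. There are at most $4^m$ patterns. By Cauchy–Schwarz, it suffices to bound the part $G$ of $G_\nu$ belonging to one pattern.

By exchangeability, the product $\alpha$ of the means of the averaged clusters does not depend on their positions. Let $\mathbf i'$ list the centered indices and $\mathbf i''$ the averaged ones. Then
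$$G=p^m\alpha\sum_{\mathbf i'}\beta(\mathbf i')\Xi(\mathbf i'),\qquad\beta(\mathbf i')=\sum_{\mathbf i''}\prod_{l=0}^m\phi_l^{t_l}.$$
Here $\Xi$ is the product of the centered variables, and the sums run over positions consistent with the pattern.

*Step 2: the expectation.* Terms whose centered clusters occupy different sets of blocks are orthogonal. For a fixed set of blocks, the Gram matrix of the $\Xi(\mathbf i')$ is a tensor product of covariance matrices. Its norm is at most $C^m$ by Lemma 3.2(ii).

Before using this bound, we exploit the balancing. Suppose that $i_l$ is a singleton in a given complete block, at offset $v\in\{0,\dots,L-1\}$. The coefficient $\beta$ depends on $v$ only through the factor $(\phi_{l-1}/\phi_l)^v$. Since $\omega^{\nu_lX_i}$ sums to zero over the block, subtracting $1$ from this factor does not change $G$.

We make this subtraction whenever $|\theta_{l-1}|,|\theta_l|\le1/(pL)$. As $|\phi|\ge1/2$, it multiplies $|\beta|$ by
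$$\big|1-(\phi_l/\phi_{l-1})^v\big|\le CpL(|\theta_{l-1}|+|\theta_l|).$$
The subtractions for different singletons can be made simultaneously. A singleton in an incomplete last block must have $l=m$ and $t_m<L$.

Set $\psi(\theta)=\min(1,(pL\theta)^2)$. Let $\psi_l=\psi(\theta_l)$ for $l<m$, and let $\psi_m=\psi(\theta_m)+\mathbf 1(t_m<L)$. When no subtraction is made at a singleton $i_l$, we have $\psi_{l-1}+\psi_l\ge1$. Therefore
$$\mathbb E|G|^2\le C^mp^{2m}|\alpha|^2\sum_{\mathbf i'}|\beta(\mathbf i')|^2\prod_{l:\ i_l\text{ singleton}}(\psi_{l-1}+\psi_l).\tag{8}$$

*Step 3: the angles.* Expand the product in (8) and fix one of its at most $2^m$ terms. In this term, each singleton selects an adjacent gap.

The centered indices divide the $m+1$ gaps into consecutive runs, which we call *stretches*. In each stretch *retain* one gap: a selected gap if there is one, and otherwise the first gap. Keep one factor $\psi_l$ for each retained selected gap, and bound all other such factors by $2$. A stretch is adjacent to at most two singletons. So if there are $u$ singletons, at least $\lceil u/2\rceil$ factors are kept.

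Let $d$ be the number of averaged indices. Exactly $d$ gaps are not retained, and given $\mathbf i'$ their lengths determine $\mathbf i''$. Applying Lemma 3.3(i) in their angles bounds the integral of $|\beta(\mathbf i')|^2$ over those angles by
$$p^{-d}\sum_{\mathbf i''}\prod_{l\text{ retained}}|\phi_l|^{2t_l}.$$

For the retained angles, define
$$h(t)=\int|\phi|^{2t},\qquad\tilde h(t)=\int\big(\psi+\mathbf 1(t<L)\big)|\phi|^{2t}.$$
The gaps inside a cluster sum to less than $L$. For an averaged cluster of size $s\le L$, we bound the indicator of this condition by $e^s\prod e^{-st_l/L}$, the product being over its internal gaps. Dropping the remaining restrictions on positions gives
$$C^mp^{2m-d}|\alpha|^2\sum_{t_0+\dots+t_m=n-m}\prod_{l=0}^mh_l(t_l)\tag{9}$$
as a bound on the integral of our term. The nonincreasing functions $h_l$ are listed below, with bounds on $\hat h_l=\sum_{t\ge0}e^{-pt/K}h_l(t)$.

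| Gap | $h_l(t)$ | Bound on $\hat h_l$ |
|---|---|---|
| Retained and selected | $\tilde h(t)$ | $CK^{1/4}/p$ |
| Retained, unselected, outside the clusters | $h(t)$ | $CK^{1/2}/p$ |
| Inside a centered cluster | $h(t)\mathbf 1(t<L)$ | $CK^{1/8}/p$ |
| Inside an averaged cluster of size $s$ | $e^{-st/L}$ | $2L/s$ |
| Not retained, outside the clusters | $1$ | $2K/p$ |

To verify the last column, note that $|\phi(\theta)|^2\le1-cp\theta^2$ on $[-\pi,\pi]$. Hence $h(t)\le C(1+pt)^{-1/2}$, which gives the second and third rows. The first row follows from the third and
$$\sum_{t\ge0}\int\psi|\phi|^{2t}\le\frac Cp\int\frac{\psi(\theta)}{\theta^2}\le CL.$$
The last two rows are geometric sums.

*Step 4: collecting factors.* Apply Lemma 3.3(ii) to (9) with $\varepsilon=p/K$. The first two rows of the table together contain one gap per centered cluster, and one extra gap. The last row contains one gap per averaged cluster.

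For now, bound the first row by the second, saving a factor $K^{-\lceil u/2\rceil/4}$. The extra gap and the prefactor in Lemma 3.3(ii) contribute at most
$$C^me^{k/K}\frac{\sqrt K}{pn}\le C^m\frac{e^{k/K}}{\sqrt k}.$$

By Lemma 3.2(i), an averaged cluster of size $s\ge2$ contributes at most
$$p^s\Big(\frac{eas}L\Big)^s\Big(\frac{2L}s\Big)^{s-1}\frac{2K}p\le C^sp^sK^{3/4}\le(CpK^{3/8})^s.$$

A centered cluster of size $s$ contributes at most
$$C^sp^{2s}\Big(\frac{K^{1/8}}p\Big)^{s-1}\frac{K^{1/2}}p=C^sp^sK^{(s+3)/8}.$$
For $s\ge2$, this is again at most $(CpK^{3/8})^s$. The $u$ singletons, together with the saved factor, contribute
$$(CpK^{1/2})^uK^{-\lceil u/2\rceil/4}\le(CpK^{3/8})^u.$$
Multiplying these bounds proves the first assertion. When $m=1$ we have $u=1$, and the left side of the last display is $CpK^{1/4}$. This proves the second. ∎

**Lemma 3.2.** *Let $X_1\cdots X_L$ be a balanced block, and fix nonzero $\nu_1,\dots,\nu_s\in\mathbb Z_a$. For $S=\{i_1<\dots<i_s\}\subseteq\{1,\dots,L\}$, put $\chi_S=\prod_l\omega^{\nu_lX_{i_l}}$.*

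*(i) We have $|\mathbb E\chi_S|\le(eas/L)^{s/2}$.*

*(ii) The covariance matrix of $(\chi_S)_{|S|=s}$ has operator norm at most $C^s$.*

*Proof.* (i) The polynomial
$$Q(z)=\prod_{i=1}^L\Big(1+\sum_{\nu\ne0}z_\nu\omega^{\nu X_i}\Big)=\prod_{y\in\mathbb Z_a}\Big(1+\sum_{\nu\ne0}z_\nu\omega^{\nu y}\Big)^{L/a}$$
is deterministic. The arithmetic–geometric mean inequality and orthogonality of characters give $|Q(z)|\le(1+\sum|z_\nu|^2)^{L/2}$.

Cauchy's estimate on $|z_\nu|^2=s/(aL)$ bounds the coefficient of $z_{\nu_1}\cdots z_{\nu_s}$ in modulus by $(eaL/s)^{s/2}$. By exchangeability, this coefficient equals $\mathbb E\chi_S$ times an integer that is at least $\binom Ls\ge(L/s)^s$.

(ii) If $|S'\setminus S|=j$, then $\chi_S\overline{\chi_{S'}}$ is a product of nontrivial characters at between $2j$ and $2s$ distinct positions. Part (i), or the trivial bound when $2eas>L$, gives $|\mathbb E\chi_S\overline{\chi_{S'}}|\le(2eas/L)^j$. Every absolute row sum of the matrix of second moments is therefore at most
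$$\sum_j\binom sj\frac{L^j}{j!}\Big(\frac{2eas}L\Big)^j\le2^se^{2eas}.$$
This bounds its operator norm, and centering can only decrease that norm. ∎

**Lemma 3.3.** *(i) Every finitely supported array $(g_{\mathbf t})_{\mathbf t\in\mathbb Z_{\ge0}^d}$ satisfies*
$$\int\Big|\sum_{\mathbf t}g_{\mathbf t}\prod_{l=1}^d\phi(\theta_l)^{t_l}\Big|^2\le p^{-d}\sum_{\mathbf t}|g_{\mathbf t}|^2.$$

*(ii) If $h_0,\dots,h_m$ are nonnegative and nonincreasing on $\mathbb Z_{\ge0}$, and $\varepsilon>0$, then*
$$\sum_{t_0+\dots+t_m=n-m}\prod_lh_l(t_l)\le\frac{m+1}{n+1}\,e^{\varepsilon n}\prod_l\sum_{t\ge0}e^{-\varepsilon t}h_l(t).$$

*Proof.* (i) The matrix $\big(\binom tjp^jq^{t-j}\big)_{t,j\ge0}$ has row sums $1$ and column sums $1/p$. Its squared operator norm is at most $1/p$ by Schur's test. Take tensor powers and apply Parseval's identity.

(ii) Multiply the left side by $n+1=\sum_j(t_j+1)$, and use $(t_j+1)h_j(t_j)\le\sum_{t\le t_j}h_j(t)$. The result is at most $(m+1)\sum_{t_0+\dots+t_m\le n}\prod_lh_l(t_l)$. On this range, $1\le e^{\varepsilon n}\prod_le^{-\varepsilon t_l}$. ∎

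## 4 Total variation distance

A large divergence could in principle come from rare subsequences. The next result rules this out once $k$ is much larger than $n^{8/11}(\log n)^{3/11}$.

**Theorem 4.1.** *If $n^{2/3}\le k\le n$, then*
$$1-C\tau^{-1/3}\log n\le\min_xd_{TV}(P_{x,k},U_k)\le C\tau^{1/8}.$$

*Proof.* The upper bound is trivial for $\tau>1$. For $\tau\le1$ it follows from Theorem 3.1 and Pinsker's inequality.

For the lower bound we may assume $\tau\ge1$. We use a stopping argument of John–Nirenberg type. Fix $x$, put $p=k/(2n)$, and let $Y$ be its $p$-trace, of length $N$. Conditioning on $N$, with $D_0=0$, gives
$$np\log a-H(Y)=\mathbb ED_N(x)-H(N).\tag{10}$$
By Theorem 2.1 at length $\lfloor k/4\rfloor$ and monotonicity, this is at least $c\tau^{1/3}-\log(n+1)$.

For a word $y$, define
$$\sigma(y)=a^{|y|}\max_{0\le t\le n}\mathbb P(\text{the $p$-trace of }x_{t+1}\cdots x_n\text{ begins with }y).$$
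Conditioning on the position of the last letter of $y$ shows that $\sigma(yy')\le\sigma(y)\sigma(y')$. A single letter has $\sigma\le a$. Call $y$ *marked* if $\sigma(y)\ge n^4$.

For a uniform word of any fixed length, the mean of $\sigma$ is at most $n+1$. By Markov's inequality and a union bound, a uniform word of length at most $n$ has a marked contiguous subword with probability at most $2/n$.

Let $\delta$ be the probability that $Y$ has no marked contiguous subword. We claim that $\delta\le C\tau^{-1/3}\log n$, and may assume $\delta>0$. Repeatedly cut off the shortest marked prefix of $Y$, for as long as one exists. Every piece, including the final remainder, has $\sigma\le an^4$.

Each cut occurs at a stopping position in $x$, after which the rest of $Y$ is a fresh trace of a suffix of $x$. The trace of any fixed suffix is distributed as a suffix of $Y$, so it has a marked prefix with probability at most $1-\delta$. The expected number of pieces is therefore at most $1/\delta$.

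Since $\mathbb P(Y=y)\le a^{-|y|}\sigma(y)$, we obtain
$$np\log a-H(Y)\le\mathbb E\log\sigma(Y)\le\delta^{-1}\log(an^4).$$
Comparison with (10) proves the claim.

Now, given a word of length $k$, draw an independent copy of $N$ and keep $\min(N,k)$ uniformly chosen letters. Test whether the result has a marked contiguous subword. This happens with probability at most $2/n$ under $U_k$, and at least $1-\delta-e^{-ck}$ under $P_{x,k}$. Since $\tau^{1/3}\le n$, the lower bound follows. ∎

We have not determined whether the factor $\log n$ can be removed.

## 5 Consequences for $T_n$ and the deletion channel

**Theorem 5.1.** *(i) Every word $x$ of sufficiently large length $n$ satisfies*
$$T_n(x,x)\ge e^{cn}\sum_{k=1}^n\mu_{n,k}.$$

*(ii) Fix $p\in(0,1]$, and let $Y_x$ be the $p$-trace of $x$. For $n$ sufficiently large in terms of $a$ and $p$,*
$$cp^{11/3}\le p\log a-\frac1n\max_{x\in\mathbb Z_a^n}H(Y_x)\le Cp^{11/3},$$
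*where $c$ and $C$ do not depend on $p$.*

*Proof.* (i) As observed by Işlak and Özdemir (2020), the largest $\mu_{n,k}$ occurs at $k=n/(1+\sqrt a)+O(1)$. This term is at least $1/n$ times the sum, and Theorem 2.1 gives $R_k(x)\ge e^{cn}$ there.

(ii) Identity (10) holds for every $p$, and $0\le H(N)\le\log(n+1)$. For every $x$, Theorem 2.1 gives
$$\mathbb ED_N(x)\ge\tfrac12D_{\lfloor pn/2\rfloor}(x)\ge cnp^{11/3}.$$
For the other direction, take the word from Theorem 3.1 with $k=\min(n,\lceil2pn\rceil)$. It satisfies
$$\mathbb ED_N(x)\le D_k(x)+n\log a\cdot\mathbb P(N>k)\le Cnp^{11/3}.\qquad∎$$
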